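# A SHORT PROOF OF WEAK CONVERGENCE FOR EMPIRICAL PROCESSES WITH AN INDEPENDENT RANDOM INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beghin (2002) found the Gaussian limit of the empirical process with random sample size and deterministic normalization. Her theorem concerns a Donsker class with bounded means and an index that is independent of the data, degenerate or asymptotically normal, with diverging mean and convergent variance-to-mean ratio. We prove it under the same hypotheses by fixing a quantile of the index and applying Fatou's lemma. No limit theorem for random sample sizes is invoked, and processes with different sample sizes are never compared. We also derive her two results on independence processes. The second needs the additional assumption that the marginal classes are Donsker, and we give a counterexample without it.

**Key words:** Kac process, independent random index, Donsker class, quantile transformation, transfer theorem.

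## 1. INTRODUCTION

The purpose of this note is to give an elementary proof of the main result of Beghin [1], Theorem 2.1. That result describes the limit of an empirical process whose sample size is random, as it is when data are collected over a fixed period or region. The Poisson case goes back to Kac [4], and was treated for classes of functions by Klaassen and Wellner [6]. Nikitin [8] allowed more general indices for real observations. Beghin covered general indices and general Donsker classes together.

The proof in [1] splits the process into four terms. Its key step is that the empirical processes at the random size and at the mean size are uniformly close. This is imported from the theory of random sample sizes in van der Vaart and Wellner [11], § 3.5. Our proof does without this step.

We follow instead the classical transfer principle: find the limit along deterministic indices, then average. It appears in Robbins [10], Dobrushin [2] and Gnedenko and Fahim [3]. Korolev and Zeifman [7] give a scale-location version for real variables, and use quantiles of the index in a tightness argument. The works closest to ours are Kern [5], with a transfer theorem for Borel random elements of a metric space, and Permyakova [9], who uses almost sure representations of both the process and the index in $D[0,1]$. Their theorems do not apply as stated, because empirical processes need not be Borel measurable. We claim no novelty for the principle or for the quantile transformation. Our observation is that, on closed sets, the averaging needs only a union bound, which holds without any measurability.

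We first fix the notation. Let $X=(X_1,X_2,\ldots)$ be an i.i.d. sequence in $(\mathcal X,\mathcal A)$ with common law $P$, and write $Qf=\int f\,dQ$. All indexing functions are measurable and square integrable. For a class $\mathcal F$, let $l^\infty(\mathcal F)$ be the space of bounded real functions on $\mathcal F$, with the supremum norm $\|\cdot\|_{\mathcal F}$. Put

$$
G_k=\frac1{\sqrt k}\sum_{i=1}^k(\delta_{X_i}-P),\qquad G_0=0 .
$$

Weak convergence, written $\Rightarrow$, is defined through outer expectations as in [11], and $\Pr^*$ denotes outer probability. The class $\mathcal F$ is *$P$-Donsker* if the $G_k$, regarded as usual as maps on $(\mathcal X^\infty,\mathcal A^\infty,P^\infty)$, satisfy

$$
G_k\Rightarrow G\quad\text{in } l^\infty(\mathcal F). \tag{1}
$$

Here $G$ is the $P$-Brownian bridge, a tight Borel centered Gaussian element with covariance $Pfg-PfPg$.

The proof of the main theorem uses only two facts about weak convergence. In both, $Y$ is a tight Borel element of $l^\infty(\mathcal F)$ and the $Y_n$ are arbitrary maps into that space.

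*Portmanteau theorem* ([11], Theorem 1.3.4). $Y_n\Rightarrow Y$ if and only if $\limsup_n\Pr^*(Y_n\in C)\le\Pr(Y\in C)$ for every closed set $C$.

*Slutsky's lemma for constants* ([11], Example 1.4.7). If $Y_n\Rightarrow Y$, and $a_n\to1$ in $\mathbb R$ and $b_n\to b$ in $l^\infty(\mathcal F)$ are non-random, then $a_nY_n+b_n\Rightarrow Y+b$.

The conditions on the index are those of [1].

**ASSUMPTIONS.** The variables $\nu_n$ take values in $\{0,1,2,\ldots\}$, have finite means $\lambda_n>0$ and finite variances $\gamma_n^2$, and satisfy:

(A) $\nu_n$ is independent of the sequence $X$;

(B) $\lambda_n\to\infty$ and $\gamma_n^2/\lambda_n\to\beta\in[0,\infty)$;

(C) either every $\nu_n$ is degenerate, or $\gamma_n>0$, $\nu_n/\lambda_n\to1$ in probability and $(\nu_n-\lambda_n)/\gamma_n\to N(0,1)$ in distribution.

The main theorem concerns the process

$$
G^*_{\nu_n}=\sqrt{\lambda_n}\,(P^*_{\nu_n}-P),\qquad P^*_{\nu_n}=\frac1{\lambda_n}\sum_{i=1}^{\nu_n}\delta_{X_i}.
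$$

Two related fields occur in tests of independence. Suppose that $\mathcal X=\mathcal X_1\times\mathcal X_2$, and let $P_j$ and $P^*_{j,\nu_n}$ be the marginals of $P$ and $P^*_{\nu_n}$. Let $\mathcal F_1\times\mathcal F_2$ consist of the products $(f_1\times f_2)(x_1,x_2)=f_1(x_1)f_2(x_2)$ with $f_j\in\mathcal F_j$. On this class set

$$
Z^*_{\nu_n}=\sqrt{\lambda_n}\,\big(P^*_{\nu_n}-P^*_{1,\nu_n}\times P_2\big),
$$

$$
T^*_{\nu_n}=\sqrt{\lambda_n}\,\big[(P^*_{\nu_n}-P^*_{1,\nu_n}\times P^*_{2,\nu_n})-(P-P_1\times P_2)\big].
$$

As is customary, a field considered in $l^\infty$ is understood to have bounded paths for every possible sample.

## 2. CONVERGENCE RESULTS

We begin with the main theorem.

**THEOREM 2.1** (Beghin [1]). *Assume* (A)–(C), *and let $\mathcal F$ be $P$-Donsker with $\|P\|_{\mathcal F}<\infty$. Then*

$$
G^*_{\nu_n}\Rightarrow G_\beta:=G+\sqrt\beta\,ZP\quad\text{in } l^\infty(\mathcal F),
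$$

*where $Z\sim N(0,1)$ is independent of $G$. The limit is tight, centered and Gaussian, with covariance $Pfg-(1-\beta)PfPg$.*

**Proof.** Since $P\in l^\infty(\mathcal F)$, the field $G_\beta$ is a sum of two independent tight centered Gaussian elements. Adding their covariances gives the last assertion.

Let $\Phi$ be the distribution function of $Z$, and consider the quantiles

$$
k_n(z)=\min\{k\ge0:\ \Pr(\nu_n\le k)\ge\Phi(z)\},\qquad z\in\mathbb R .
$$

Then $k_n(Z)$ has the law of $\nu_n$, and for every $z$

$$
\frac{k_n(z)-\lambda_n}{\sqrt{\lambda_n}}\to\sqrt\beta\,z. \tag{2}
$$

Indeed, in the degenerate case both sides vanish. Otherwise (C) gives, for each $\varepsilon>0$ and all large $n$,

$$
\Pr\big(\nu_n\le\lambda_n+(z-\varepsilon)\gamma_n\big)<\Phi(z)<\Pr\big(\nu_n\le\lambda_n+(z+\varepsilon)\gamma_n\big).
$$

Hence $(k_n(z)-\lambda_n)/\gamma_n\to z$, and (B) yields (2).

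On the event $\{\nu_n=k\}$, the process $G^*_{\nu_n}$ equals

$$
Y_{n,k}=\sqrt{\frac k{\lambda_n}}\;G_k+\frac{k-\lambda_n}{\sqrt{\lambda_n}}\;P .
$$

For fixed $z$ the integers $k_n(z)$ are non-random. By (2) and (B), they satisfy $k_n(z)/\lambda_n\to1$ and $k_n(z)\to\infty$. So (1), (2) and Slutsky's lemma give

$$
Y_{n,k_n(z)}\Rightarrow G+\sqrt\beta\,zP. \tag{3}
$$

Now let $C\subset l^\infty(\mathcal F)$ be closed, and let $p_n(k)$ be the outer $P^\infty$-measure of $\{Y_{n,k}\in C\}$. Enclose this set in a measurable $B_{n,k}\subset\mathcal X^\infty$ of measure $p_n(k)$. By the union bound and (A),

$$
{\Pr}^*(G^*_{\nu_n}\in C)\le\sum_k\Pr(\nu_n=k,\ X\in B_{n,k})=E\,p_n(\nu_n)=\int p_n(k_n(z))\,d\Phi(z).
$$

The integrands are step functions with values in $[0,1]$. Fatou's lemma, followed by the portmanteau theorem applied to (3), gives

$$
\limsup_n{\Pr}^*(G^*_{\nu_n}\in C)\le\int\Pr\big(G+\sqrt\beta\,zP\in C\big)\,d\Phi(z)=\Pr(G_\beta\in C).
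$$

By the portmanteau theorem, this is the required convergence. ∎

The comparison of $G_{\nu_n}$ with $G_{\lfloor\lambda_n\rfloor}$ made in [1] is not concealed in this argument, which uses nothing about the sequence $(G_k)$ except (1) and its independence from $\nu_n$. The same proof would work if the $G_k$ were independent copies of a non-zero $G$. In that case, with a Poisson index, $G_{\nu_n}-G_{\lfloor\lambda_n\rfloor}$ does not tend to zero.

As noted in [1], a deterministic index gives $\beta=0$ and the $P$-Brownian bridge. A Poisson index gives $\beta=1$ and the $P$-Brownian sheet. A $\mathrm{Bin}(n,p)$ index with $0<p<1$ gives $\beta=1-p$.

The remaining results are consequences of Theorem 2.1, obtained by changing the indexing class. To check that the new classes are Donsker, we use three standard facts about deterministic sample sizes. Let $\rho(f,g)$ be the standard deviation of $f-g$ under $P$, and put $w_\delta(y)=\sup\{|y(f)-y(g)|:\rho(f,g)<\delta\}$.

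(a) If $\mathcal F$ is Donsker, then $(\mathcal F,\rho)$ is totally bounded and $\lim_{\delta\downarrow0}\limsup_kE^*w_\delta(G_k)=0$ ([11], Corollary 2.3.12).

(b) Suppose that $(\mathcal F,\rho)$ is totally bounded, that the bounded processes $Y_k$ have convergent finite-dimensional distributions, and that $\lim_{\delta\downarrow0}\limsup_kE^*w_\delta(Y_k)=0$. Then $Y_k$ converges weakly in $l^\infty(\mathcal F)$ to a tight limit ([11], Theorems 1.5.4 and 1.5.7).

(c) A finite union of Donsker classes with bounded means is Donsker ([11], Example 2.10.7).

**THEOREM 2.2** (Beghin [1]). *Assume* (A)–(C) *and $P=P_1\times P_2$. Let $\mathcal F=\mathcal F_1\times\mathcal F_2$ be $P$-Donsker with $\|P\|_{\mathcal F}<\infty$. Then $Z^*_{\nu_n}$ converges weakly in $l^\infty(\mathcal F)$ to a tight centered Gaussian field with covariance*

$$
P_1f_1g_1\,(P_2f_2g_2-P_2f_2\,P_2g_2). \tag{4}
$$

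**Proof.** For $f=f_1\times f_2$ put $\tilde f=f_1\times(f_2-P_2f_2)$. Then $P\tilde f=0$, $Z^*_{\nu_n}f=G^*_{\nu_n}\tilde f$, and $P\tilde f\tilde g$ equals (4). By Theorem 2.1, it suffices to show that $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$ is Donsker.

Let $E_2$ integrate out the second coordinates of the observations. Then

$$
Y_k(f):=G_k\tilde f=G_kf-E_2G_kf .
$$

If $W$ is a measurable majorant of $w_\delta(G_k)$, then $W+E_2W$ is one of $w_\delta(Y_k)$. Hence $E^*w_\delta(Y_k)\le2E^*w_\delta(G_k)$. By (a), (b) and the multivariate central limit theorem, $Y_k$ has a tight Gaussian limit in $l^\infty(\mathcal F)$. Composition with $f\mapsto\tilde f$ identifies $l^\infty(\tilde{\mathcal F})$ isometrically with a closed subspace of $l^\infty(\mathcal F)$, so $\tilde{\mathcal F}$ is Donsker. ∎

The last result is Theorem 2.3 of [1] with one hypothesis added, namely that $\mathcal F_1$ and $\mathcal F_2$ are Donsker.

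**THEOREM 2.3.** *Assume* (A)–(C). *Let $\mathcal F=\mathcal F_1\times\mathcal F_2$ be $P$-Donsker, and let $\mathcal F_j$ be $P_j$-Donsker with $\|P_j\|_{\mathcal F_j}<\infty$ for $j=1,2$. Then*

$$
T^*_{\nu_n}\Rightarrow T_P+\sqrt\beta\,Z\,(P-2P_1\times P_2)\quad\text{in } l^\infty(\mathcal F),
$$

*where $T_P$ is a tight version of the field $G\big((f_1-P_1f_1)\times(f_2-P_2f_2)\big)$, and $Z\sim N(0,1)$ is independent of $T_P$.*

**Proof.** Regard each $f_j$ as a function on $\mathcal X$, and let $\mathcal H=\mathcal F\cup\mathcal F_1\cup\mathcal F_2$. By (a) and the bound on the means, $\mathcal F_j$ is bounded in $L_2(P_j)$. The Cauchy–Schwarz inequality then gives $\|P\|_{\mathcal H}<\infty$. By (c), Theorem 2.1 applies to $\mathcal H$.

Fix a factorization $f=f_1\times f_2$ of each $f\in\mathcal F$, and define a bounded linear map $L:l^\infty(\mathcal H)\to l^\infty(\mathcal F)$ by

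$$
(Ly)(f)=y(f)-y(f_1)\,P_2f_2-y(f_2)\,P_1f_1 .
$$

Substituting $P^*_{\nu_n}=P+\lambda_n^{-1/2}G^*_{\nu_n}$ in the definition of $T^*_{\nu_n}$, we obtain

$$
T^*_{\nu_n}f=(LG^*_{\nu_n})(f)-\lambda_n^{-1/2}\,(G^*_{\nu_n}f_1)(G^*_{\nu_n}f_2).
$$

The last term is bounded uniformly by $\lambda_n^{-1/2}\|G^*_{\nu_n}\|_{\mathcal H}^2$, which tends to zero in outer probability. By the continuous mapping theorem, $T^*_{\nu_n}\Rightarrow LG+\sqrt\beta\,Z\,LP$. Here $LP=P-2P_1\times P_2$. Moreover, $LG$ has the law of $T_P$, because $f-f_1P_2f_2-f_2P_1f_1$ differs from $(f_1-P_1f_1)\times(f_2-P_2f_2)$ by a constant. ∎

In [1] the Donsker property of the $\mathcal F_j$ is inferred from that of $\mathcal F$. This is valid when both classes contain the constant 1, but in general the theorem fails without the added hypothesis.

To see this, let $P$ be the law of $(U,U)$ with $U$ uniform on $[0,1]$, and take $\nu_n=n$. Let $\mathcal F_1$ consist of the indicators of finite subsets of $[0,1/2]$, and let $\mathcal F_2=\{1_{(1/2,1]}\}$. All means are bounded, and $\mathcal F$ is $P$-Donsker because its members vanish on the diagonal. However, if $\hat p_n$ is the fraction of observations with first coordinate in $[0,1/2]$, then

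$$
\|T^*_{\nu_n}\|_{\mathcal F}=\sqrt n\,\hat p_n(1-\hat p_n)\to\infty\quad\text{a.s.}
$$

## 3. STATISTICAL APPLICATIONS

The added hypothesis does not affect the independence tests considered in [1]. Let $P$ be uniform on $[0,1]^2$ and let $\mathcal F_1=\mathcal F_2=\{1_{(0,t]}:0\le t\le1\}$. These classes and their product are classical uniformly bounded Donsker classes, so all three theorems apply under (A)–(C). The limits of $G^*_{\nu_n}$, $Z^*_{\nu_n}$ and $T^*_{\nu_n}$ are centered Gaussian fields on the unit square. Their covariances at $(s_1,s_2)$ and $(t_1,t_2)$ are, respectively,

$$
(s_1\wedge t_1)(s_2\wedge t_2)-(1-\beta)s_1t_1s_2t_2,
$$

$$
(s_1\wedge t_1)(s_2\wedge t_2-s_2t_2),
$$

$$
(s_1\wedge t_1-s_1t_1)(s_2\wedge t_2-s_2t_2)+\beta s_1t_1s_2t_2 .
$$

The three cases correspond to testing independence with two, one or no known marginals. In each case the continuous mapping theorem shows that the Kolmogorov–Smirnov statistic, that is, the supremum norm of the empirical field, converges in distribution to the supremum norm of the limit.

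## REFERENCES

[1] L. Beghin, *Weak convergence of some randomly indexed empirical processes*, Probab. Math. Statist. 22 (2) (2002), pp. 333–342.

[2] R. L. Dobrushin, *Lemma on the limit of compound random functions*, Uspekhi Mat. Nauk 10 (2) (1955), pp. 157–159.

[3] B. V. Gnedenko and H. Fahim, *On a transfer theorem*, Dokl. Akad. Nauk SSSR 187 (1) (1969), pp. 15–17.

[4] M. Kac, *On deviations between theoretical and empirical distributions*, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), pp. 252–257.

[5] P. Kern, *A general multiparameter version of Gnedenko's transfer theorem*, Theory Probab. Appl. 60 (1) (2016), pp. 134–142; arXiv:1211.0853.

[6] C. A. J. Klaassen and J. A. Wellner, *Kac empirical processes and the bootstrap*, in: *Probability in Banach Spaces 8*, Birkhäuser, Boston 1992, pp. 411–429.

[7] V. Yu. Korolev and A. I. Zeifman, *On convergence of the distributions of random sequences with independent random indexes to variance-mean mixtures*, arXiv:1410.1022 (2014).

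[8] Ya. Yu. Nikitin, *Limit distributions and comparative asymptotic efficiency of the Kolmogorov–Smirnov statistics with random index*, J. Soviet Math. (1981), pp. 1042–1049.

[9] E. E. Permyakova, *Limit theorem for randomly indexed sequence of random processes*, arXiv:1001.3844 (2010).

[10] H. Robbins, *The asymptotic distribution of the sum of a random number of random variables*, Bull. Amer. Math. Soc. 54 (1948), pp. 1151–1161.

[11] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.
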